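# Personalized Promotions under Changing Budgets: Long-run Allocation with Reference Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer sends daily coupons to $N$ customers, each of whom remembers the best offer of the last $\ell$ or fewer days. Baek, Ma, and Mitrofanov proved that an "$\ell$-up-1-down" cycle is optimal for one customer with no budget. We study customers who share a budget that changes arbitrarily from day to day. Demand is known and reference-monotone, and sending no coupon is allowed.

Suppose first that demand is time-invariant and that unspent budget, up to $Q$ per customer, carries over. We give a policy that uses one shadow price, offers only $\ell$-up-1-down cycles, and needs no forecast. We compare it with a planner who knows all budgets but cannot carry them over. For a fixed coupon menu and every budget sequence, its long-run loss per customer-day is $O(\eta\,\ell/Q)$. Here $\eta$ is the largest fraction of customers whose optimal cycle changes within a shadow-price range of width $\ell/Q$. We prove a matching worst-case lower bound for all online policies.

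Without carry-over, planning is strongly NP-hard even for one customer and known budgets. For $K$ prices and $T$ days, we solve the planning problem, up to the revenue of $T$ customers, in time $(K\ell)^{O(\sqrt K)}$ times a polynomial. The exponent is optimal up to a logarithm under the Exponential Time Hypothesis.

## 1 Introduction

A coupon costs a retailer twice. It uses budget that could have gone to someone else today, and it makes its recipient less responsive tomorrow.

Baek, Ma, and Mitrofanov [2025], henceforth BMM, treat these costs separately. Their algorithm, deployed to 20 million customers, handles the budget through one shadow price but looks only one day ahead. Their theorem identifies the optimal long-run promotion cycle, but for one customer with no budget. Among their reasons for deploying a myopic rule is that budgets change arbitrarily from day to day.

This leaves open whether a retailer can optimize for the long run when it neither controls nor foresees its budgets. We show that the answer depends on whether unspent money can be kept. Section 1.1 outlines the case where it can, and Section 1.2 the case where it cannot.

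Throughout, demand is known, a higher reference price never lowers it, and the menu includes the full price. As in BMM, orders have value 1 and budgets apply to expected redemptions.

### 1.1 Unknown Budgets with Carry-over (details in Section 3)

**Policy.** In this part demand is time-invariant. The retailer keeps a reserve of unspent budget, which starts empty and is capped at $QN$. We place marks on the reserve and attach a shadow price to each. The price in force is that of the last mark the reserve reached. Every customer follows the $\ell$-up-1-down cycle that is best for them at this price.

**Guarantee.** The benchmark knows all budgets in advance, meets each one on its day, and may use arbitrary price sequences. Let $\eta(x)$ be the largest fraction of customers whose best cycle changes within a shadow-price interval of length $x$. For a fixed menu and every budget sequence, our long-run loss per customer-day is

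$$O\!\left(\frac{\ell}{Q}\;\eta\!\left(\frac{\ell}{Q}\right)\right).$$

This is $O(\ell/Q)$ for every population. It is $O((\ell/Q)^2)$ when customers are dispersed enough that $\eta(\ell/Q)=O(\ell/Q)$.

**Proof technique.** Each change of shadow price interrupts cycles, and an adversary can force such changes forever. We bound the benchmark by duality, but on each day we use the shadow price that the policy will move to *next*. Money is then valued at a lower price when it enters the reserve than when it leaves. We space the marks so that this difference pays for all the interruptions.

**Tightness.** In the worst case no online policy improves on this rate, even with two prices. Without carry-over, a constant loss per customer-day is unavoidable. Both facts are due to reference effects, since for memoryless customers the benchmark can be matched one day at a time.

### 1.2 Known Budgets without Carry-over (details in Section 4)

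**Hardness.** If each budget must be met on its own day, exact planning is strongly NP-hard. This holds for one customer with BMM's time-invariant demand, when only the budget changes.

**Algorithms.** The direct dynamic program is exponential in $\min\{K,\ell\}$, even for one customer. We reduce the running time to $(K\ell)^{O(\sqrt K)}$ times a polynomial, and allow demand to vary by day. We also give a polynomial-time approximation scheme, and a polynomial algorithm for a class that includes piecewise-linear reference effects. For $N$ customers, all three lose an additional amount equal to the revenue of at most $T$ customers.

### 1.3 Related Work

**Pricing with reference effects.** Popescu and Wu [2007] and Nasiry and Popescu [2011] give conditions under which optimal prices become constant. Chen et al. [2017] give algorithms for exponentially smoothed references. For bounded memory, Cohen et al. [2020] optimize over a graph of price histories. Cohen-Hillel et al. [2023] treat peak-end demand by optimizing over high-low policies, which are optimal under additional conditions. Our planning algorithms compete with all price sequences, but cover only the peak model of BMM.

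**Allocation by shadow prices.** Decoupling customers through a multiplier goes back to restless bandits with a constant budget [Whittle, 1988; Weber and Weiss, 1990]. Letting a queue drive the multiplier is also standard. For arbitrary inputs, Neely [2010] obtains in this way a loss inversely proportional to the queue size, against finite-lookahead benchmarks. An inverse-square tradeoff for stochastic inputs is due to Berry and Gallager [2002]. Hysteresis as a response to switching costs is classical [Dixit, 1989].

**Adversarial budget problems.** Unrestricted clairvoyant benchmarks generally admit only competitive ratios [Immorlica et al., 2022]. Such ratios are studied for replenished budgets by Yang et al. [2024] and for flexible daily budgets by Kang and Udwani [2026]. Closest in spirit is Braverman et al. [2025]. They restrict the benchmark's spending pattern, obtain square-root regret, and prove a lower bound using a random walk. Their rewards may be adversarial, but do not depend on past actions. To our knowledge, no earlier guarantee covers reference effects together with adversarial budgets.

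## 2 Model and Preliminaries

### 2.1 Model

**Customers.** The menu $\mathcal P\subset(0,1]$ has $K\ge2$ prices and contains 1, meaning no coupon. Customer $i$ has memory $\ell_i\le\ell$ and is offered $p_{it}$ on day $t=1,\dots,T$. Their reference is

$$r_{it}=\min\{p_{i,t-\ell_i},\dots,p_{i,t-1}\},$$

where prices before day 1 equal 1. They buy with probability $q_i(r_{it},p_{it})$. Demand is *reference-monotone*: $q_i(r,p)$ is weakly increasing in $r$. An offer earns revenue $p\,q_i(r,p)$ and spends $(1-p)\,q_i(r,p)$.

**Budgets.** Day $t$ has an arbitrary budget $B_t\in[0,N]$. Write $c_t\in[0,N]$ for the total spend that day. An *online policy with reserve $Q$* starts with $S_1=0$, sees budgets only as they arrive, and obeys

$$c_t\le S_t+B_t,\qquad S_{t+1}=\min\{S_t+B_t-c_t,\;QN\}.$$

Its total revenue is denoted $\mathsf{Rev}$.

Let $\mathsf{OPT}$ be the largest revenue of a plan with $c_t\le B_t$ for all $t$. More generally, let $\mathsf{OPT}_R$ be the largest revenue of a plan with $\sum_{t\in I}(c_t-B_t)\le RN$ for every interval of days $I$. Thus $\mathsf{OPT}=\mathsf{OPT}_0$.

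### 2.2 Optimal Cycles at a Shadow Price

An *$\ell$-up-1-down cycle* runs through a cyclic list of distinct prices. A price above its predecessor is held for $\ell$ days, and any other price for one day.

**Theorem 2.1 (BMM, Theorem 4.5).** *Fix a finite price set, a memory $\ell$, and a real gain $g(r,p)$ that is weakly increasing in $r$. Then some $\ell$-up-1-down cycle maximizes the long-run average gain.*

For a shadow price $\lambda\ge0$, define

$$g_i^\lambda(r,p)=\big(p-\lambda(1-p)\big)\,q_i(r,p).$$

Call $p$ *unprofitable* if $p-\lambda(1-p)<0$. Replacing all unprofitable prices by 1 raises references and lowers no day's gain. On the remaining prices, $g_i^\lambda$ is increasing in $r$. By Theorem 2.1, the best long-run average gain over all price sequences is therefore

$$\psi_i(\lambda)=\max_\sigma\;\{G_i(\sigma)-\lambda C_i(\sigma)\}.$$

Here $\sigma$ ranges over $\ell_i$-up-1-down cycles, and $G_i(\sigma),C_i(\sigma)\in[0,1]$ are the average revenue and spend of $\sigma$. Put $\Psi=\sum_i\psi_i$.

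Let $\sigma_i(\lambda)$ be the first maximizer in a fixed ordering of cycles that begins with the constant price 1. Each cycle is then selected on an interval of values of $\lambda$. Set

$$\Lambda=\max\Big\{1,\ \max_{p\in\mathcal P,\,p<1}\frac p{1-p}\Big\}.$$

No coupon has positive gain at $\Lambda$, so $\sigma_i(\Lambda)$ is the constant price 1.

**Definition 2.2.** A *switching price* of customer $i$ is a point of $[0,\Lambda]$ at which $\sigma_i$ is not locally constant. Let $\eta(x)$ be the largest fraction of customers having a switching price in one closed interval of length $x$. Let $J$ be the average, over customers, of the number of cycles selected on $[0,\Lambda]$.

Note that $\eta(cx)\le\lceil c\rceil\,\eta(x)$. Also, $J$ is bounded in terms of $K$ alone; for example, $J\le89$ when $K=5$.

### 2.3 Profiles

Fix one customer, with memory $\ell$. Their *profile* on day $t$ is $m_t=(m_t^1,\dots,m_t^\ell)$, where $m_t^j=\min\{p_{t-j},\dots,p_{t-1}\}$. Then $r_t=m_t^\ell$, and $(m_t,p_t)$ determines $m_{t+1}$.

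The *width* of a profile is its number of distinct entries. A profile of width 1 is *flat*. Both parts of the paper use the following lemma.

**Lemma 2.3.** *For any price sequence and integer $n\ge1$, every interval of $2n\ell$ days contains a day whose profile has width at most $1+(K-1)/n$. In particular, every interval of $2K\ell$ days contains a flat profile.*

*Proof.* If $p_t\le r_t$, then $m_{t+1}$ is flat. (BMM call such a day a low point.) So assume $p_t>r_t$ on all days of the interval except possibly the last. Then $r_t$ is nondecreasing on the interval, and increases at most $K-1$ times.

Split the interval into $n$ blocks of $2\ell$ days. On some block $[u-\ell,u+\ell-1]$, the reference takes at most $1+(K-1)/n$ values. Choose $s\in[u-\ell,u-1]$ with $p_s=r_u$.

Prices on $[u-\ell,u-1]$ are at least $r_u$ by definition. For $t\in[u,u+\ell-2]$ we have $p_t>r_t\ge r_u$. So none of the $\ell-1$ prices after day $s$ is below $p_s$. Hence, for $j=1,\dots,\ell$,

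$$m_{s+1}^j=\min\{p_{s+1-j},\dots,p_{s+\ell-j}\}=r_{s+\ell+1-j}.$$

Day $s+1$ and all these references lie in the chosen block. ∎

## 3 Details for Unknown Budgets

### 3.1 Policy and Guarantee

Fix $R\ge0$, and define

$$D=2K(K+1)\ell,\qquad L=D+R,\qquad M=\Big\lfloor\frac{Q}{(14+4J)L}\Big\rfloor,\qquad \delta=\frac\Lambda M .$$

We assume $Q\ge(14+4J)L$, so that $M\ge1$.

The policy has *positions* $k=0,\dots,M+1$, with shadow prices $\lambda_k=\max\{\Lambda-k\delta,0\}$. The last two positions both have shadow price 0. Let $n_j$ be the number of customers with $\sigma_i(\lambda_{j-1})\ne\sigma_i(\lambda_j)$. By Definition 2.2,

$$n_j\le\eta(\delta)N,\qquad \sum_j n_j\le JN,\qquad n_{M+1}=0.$$

The *marks* are $a_0=N$ and $a_j=a_{j-1}+A_j$ for $j=1,\dots,M+1$, where

$$A_j=6LN+4LMn_j. \tag{1}$$

Marks are thus far apart where many customers would change cycles.

**Policy.** Start in position 0. On a day $t$ in position $k$:

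1. Offer customer $i$ the next price of $\sigma_i(\lambda_k)$. A customer whose cycle has just changed starts the new one. All others continue uninterrupted.
2. If $k\le M$ and $S_{t+1}\ge a_{k+1}$, move to position $k+1$. If $k\ge1$ and $S_{t+1}\le a_{k-1}$, move to position $k-1$.

**Theorem 3.1.** *Let demand be known, time-invariant and reference-monotone, and let $Q\ge(14+4J)L$. The policy is feasible with reserve $Q$. For every $T$ and every budget sequence,*

$$\mathsf{OPT}_R-\mathsf{Rev}\;\le\;\delta\,\eta(\delta)\,NT+3\Lambda QN .$$

For a fixed menu and $R=0$ we have $\delta=O(\ell/Q)$, which gives the rate in Section 1.1.

If $Q$ may be chosen for a horizon $T\ge\ell$, then $Q=\Theta(\sqrt{\ell T})$ gives a total loss of $O(\sqrt{\ell T})$ per customer. If $\eta(x)=O(x)$ at $x=(\ell/T)^{1/3}$, then $Q=\Theta(\ell^{2/3}T^{1/3})$ improves this to $O(\ell^{2/3}T^{1/3})$.

**Example 3.2 (The myopic rule has no such guarantee).** Take one customer, ample budgets and $\mathcal P=\{\frac12,1\}$. Let $q(1,1)=0.4$, $q(1,\frac12)=1$, $q(\frac12,1)=0$ and $q(\frac12,\frac12)=\varepsilon>0$. Maximizing each day's revenue sends a coupon every day, and earns $\varepsilon/2$ per day in the long run. Sending no coupons earns $0.4$.

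### 3.2 Proof of Theorem 3.1

We first check feasibility. We then choose multipliers $\mu_t$ and use them to bound the benchmark from above (Lemma 3.3) and the policy from below (Lemma 3.4). Both bounds contain errors that grow with the number of moves. Lemma 3.5 cancels these errors.

**Feasibility.** The reserve changes by at most $N$ per day, and $A_j>N$. By induction, the following hold in position $k$:

- on the day the position is entered, $|S_t-a_k|\le N$;
- on every day, $S_t>a_{k-1}$ if $k\ge1$, and $S_t<a_{k+1}$ if $k\le M$.

Position 0 spends nothing, and in every other position $S_t>N\ge c_t$. So the policy is feasible. Moreover,

$$a_{M+1}+N\le N\big(2+6L(M+1)+4LMJ\big)\le(14+4J)LMN\le QN. \tag{2}$$

Hence money is lost to the cap only in position $M+1$.

**Multipliers.** An *epoch* is a maximal interval of days spent in one position. Let the epochs have positions $k_1=0,k_2,\dots,k_E$. Define

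$$\mu_t=\lambda_{k_{e+1}}\ \text{ during epoch } e<E,\qquad \mu_t=\lambda_{k_E}\ \text{ during epoch } E.$$

These multipliers depend on the future, and are used only in the analysis.

Let $X_j$ count the moves between positions $j-1$ and $j$, in either direction. From now on, sums over $j$ run from 1 to $M$. The total variation of $\mu$ satisfies

$$V:=\sum_{t<T}|\mu_{t+1}-\mu_t|\le\delta\sum_jX_j. \tag{3}$$

**Lemma 3.3.** $\displaystyle \mathsf{OPT}_R\le\sum_t\big(\Psi(\mu_t)+\mu_tB_t\big)+LN(\Lambda+V).$

*Proof.* Fix customer $i$. Consider the directed graph on profiles with one edge for each price, and give that edge weight $g_i^\lambda(r,p)-\psi_i(\lambda)$. A closed walk can be repeated forever, so it has nonpositive weight.

Let $h^\lambda(m)$ be the largest weight of a walk from $m$, allowing the empty walk. This maximum is attained by a walk with no repeated profile. Such a walk contains at most $K$ flat profiles, so by Lemma 2.3 it has fewer than $(K+1)\cdot2K\ell=D$ edges.

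Each edge weight is at most 1. It is also 1-Lipschitz in $\lambda$, because both $g_i^\lambda$ and $\psi_i$ have slopes in $[-1,0]$. Therefore

$$0\le h^\lambda(m)\le D,\qquad |h^\lambda(m)-h^{\lambda'}(m)|\le D|\lambda-\lambda'|.$$

Along any price sequence,

$$g_i^{\mu_t}(r_{it},p_{it})-\psi_i(\mu_t)\le h^{\mu_t}(m_t)-h^{\mu_t}(m_{t+1}).$$

The right side sums over $t$ to at most $D(1+V)$. Summing over customers, a plan with daily spends $c_t^*$ earns at most

$$\sum_t\big(\Psi(\mu_t)+\mu_tc_t^*\big)+DN(1+V).$$

Now let the plan be feasible for $\mathsf{OPT}_R$. The number of maximal intervals in $\{t:\mu_t>\theta\}$ is at most one plus the number of times $\mu$ crosses $\theta$. Hence

$$\sum_t\mu_t(c_t^*-B_t)=\int_0^\Lambda\sum_{t:\mu_t>\theta}(c_t^*-B_t)\,d\theta\le RN(\Lambda+V).$$

Combine the last two bounds and use $\Lambda\ge1$. ∎

**Lemma 3.4.** $\displaystyle \mathsf{Rev}\ge\sum_t\big(\Psi(\mu_t)+\mu_tc_t\big)-\delta\eta(\delta)NT-LNV-2\Lambda L\Big(N+\sum_jn_jX_j\Big).$

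*Proof.* A *run* is a maximal interval in which one customer $i$ follows one cycle $\sigma$. There are $N+\sum_jn_jX_j$ runs in total.

The cycle has length at most $K\ell$, and after $\ell$ days of a run the references are those of the cycle. So over the first $s$ days of a run, revenue and spend are within $(K+1)\ell\le L$ of $sG_i(\sigma)$ and $sC_i(\sigma)$ respectively.

Let $V_I$ be the variation of $\mu$ within a run $I$. Summation by parts, applied to the spend, gives

$$\sum_{t\in I}g_i^{\mu_t}(r_{it},p_{it})\ge\sum_{t\in I}\big(G_i(\sigma)-\mu_tC_i(\sigma)\big)-L-L(\Lambda+V_I).$$

Summed over all runs, these errors are at most the last two terms in the lemma.

It remains to compare $G_i(\sigma)-\mu_tC_i(\sigma)$ with $\psi_i(\mu_t)$. They are equal in the last epoch. In earlier epochs they are equal unless customer $i$ changes cycle at the next move. In that case they differ by at most $\delta$, since their difference is 1-Lipschitz in the multiplier and vanishes at the current shadow price. At most $\eta(\delta)N$ customers change cycle at any move. ∎

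**Lemma 3.5.** $\displaystyle \sum_t\mu_t(B_t-c_t)\le-\frac\delta2\sum_jA_jX_j+NV+2\Lambda N+\frac52\Lambda QN.$

*Proof.* The cap binds only in position $M+1$, where $\mu_t=0$. So the left side equals $\sum_t\mu_t(S_{t+1}-S_t)$. The last epoch contributes at most $\Lambda QN$.

Write the reserve at the start of epoch $e$ as $a_{k_e}+\varepsilon_e$, where $|\varepsilon_e|\le N$. The other epochs contribute

$$\sum_{e<E}\lambda_{k_{e+1}}(a_{k_{e+1}}-a_{k_e})+\sum_{e<E}\lambda_{k_{e+1}}(\varepsilon_{e+1}-\varepsilon_e).$$

By summation by parts, the second sum is at most $N(2\Lambda+V)$.

In the first sum, moves between $M$ and $M+1$ contribute zero. For $j\le M$, a move from $j-1$ to $j$ contributes $\lambda_jA_j$, and a move back contributes $-(\lambda_j+\delta)A_j$. These two kinds of move alternate, starting with the first kind. Together they contribute at most

$$\Lambda A_j-\delta A_j\,\frac{X_j-1}2\;\le\;\frac32\Lambda A_j-\frac\delta2A_jX_j.$$

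Finally, $\sum_jA_j\le QN$ by (2). ∎

*Completing the proof of Theorem 3.1.* Combine the three lemmas. By (3), the terms in $V$ total $(2L+1)NV\le3LN\delta\sum_jX_j$. Hence

$$\mathsf{OPT}_R-\mathsf{Rev}\le\delta\eta(\delta)NT+\sum_jX_j\Big(3LN\delta+2\Lambda Ln_j-\frac\delta2A_j\Big)+\Lambda N\Big(3L+2+\frac52Q\Big).$$

Every term of the middle sum is zero, by (1) and $M\delta=\Lambda$. Also $3L+2\le Q/2$, because $Q\ge14L$. ∎

### 3.3 Tightness

**Theorem 3.6 (proven in Appendix A).** *Let $Q\ge\ell$ and $2\le W\le64Q/\ell$ be integers. There is a population with $\mathcal P=\{\frac12,1\}$, common memory $\ell$, time-invariant reference-monotone demand and $\eta(\ell/Q)\le2^8/W$, for which the following holds. For every online policy with reserve $Q$, possibly randomized, and every sufficiently large multiple $T$ of $64Q$, some budget sequence has*

$$\mathsf{OPT}-\mathbb E[\mathsf{Rev}]\ \ge\ 2^{-15}\,\frac{\ell}{QW}\,NT .$$

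Taking $W=2$ gives the rate $\ell/Q$, and taking $W=\lfloor64Q/\ell\rfloor$ gives $(\ell/Q)^2$. A policy without carry-over is feasible with reserve $\ell$, so it loses a constant per customer-day in the worst case.

## 4 Details for Known Budgets

### 4.1 Planning Algorithms

Budgets are now known, and each must be met on its own day. Demand $q_{it}$ may depend on the day, and remains reference-monotone. All data are rational, and "poly" denotes a polynomial in $\ell$ and the input size.

**Theorem 4.1.** *A plan meeting every daily budget can be computed with each of the following guarantees.*

*(a) Revenue at least $\mathsf{OPT}-T^2$, in time $(K\ell)^{O(\sqrt K)}\cdot\mathrm{poly}$. If $N=1$, the plan is optimal.*

*(b) Revenue at least $(1-\varepsilon)\mathsf{OPT}-T^2$, in time $K^{O(1/\varepsilon)}\cdot\mathrm{poly}$, for any $\varepsilon\in(0,1)$.*

*(c) Revenue at least $\mathsf{OPT}-T^2$, in polynomial time, provided that for all $i,t$,*

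$$q_{it}(r',p')-q_{it}(r,p')\ \ge\ q_{it}(r',p)-q_{it}(r,p)\qquad\text{whenever } r\le r'\le p\le p'. \tag{4}$$

The term $T^2$ bounds the revenue of $T$ customers, so these guarantees are meant for $N\gg T$.

Condition (4) concerns only prices at or above the reference. It holds for demand of the form $d_t(p)+\gamma_t^+(r-p)^+-\gamma_t^-(p-r)^+$ with $\gamma_t^\pm\ge0$, whether customers are gain-seeking or loss-averse.

### 4.2 Proof of Theorem 4.1

We first solve a *single-customer problem*: maximize $\sum_tg_t(r_t,p_t)$ for given gains $g_t:\mathcal P^2\to\mathbb Q\cup\{-\infty\}$. We then use it to solve a linear program over all customers.

The next lemma arranges time in rows of length $\ell$ and optimizes one column at a time. It uses the prefix-suffix formula for a sliding minimum [van Herk, 1992; Gil and Werman, 1993].

**Lemma 4.2.** *On an interval of at most $n\ell$ days, with a given initial profile and optionally a given final profile, the single-customer problem is solvable in $\ell K^{O(n)}$ operations.*

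*Proof.* Use rows $0,\dots,n+1$, each of length $\ell$. Row 0 holds the fixed prices $m^\ell,\dots,m^1$, which produce the initial profile $m$. The interval starts in row 1. All remaining cells are dummy days with price 1 and gain 0.

The references on the first $\ell$ dummy days list the final profile in reverse order. A required final profile can therefore be enforced by gains of $-\infty$ on those days.

For the cell in row $a$ and column $b$, let $u_{a,b}$ and $w_{a,b}$ be the prefix and suffix minima of its row. They are characterized by

$$u_{a,b}=\min\{u_{a,b-1},p_{a,b}\},\qquad w_{a,b}=\min\{p_{a,b},w_{a,b+1}\},\qquad u_{a,0}=w_{a,\ell+1}=1. \tag{5}$$

The reference in that cell is $\min\{w_{a-1,b},u_{a,b-1}\}$.

Take $(u_{a,b-1},w_{a,b})_{a=0}^{n+1}$ as the state before column $b$. A transition chooses the prices of that column and a next state satisfying (5). These data determine the column's total gain. Paths satisfying the boundary conditions in (5) correspond exactly to price sequences. So we need a longest path through $\ell$ layers with $K^{O(n)}$ edges each. ∎

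**Lemma 4.3.** *The single-customer problem is solvable in $T(K\ell)^{O(\sqrt K)}$ operations.*

*Proof.* Let $n=\lceil\sqrt K\rceil$, and call a profile *narrow* if its width is at most $n+1$. A profile is specified by its distinct entries and the first index of each. So there are at most $(K\ell)^{n+1}$ narrow profiles.

Form a graph whose nodes are pairs of a day and a narrow profile. Join two nodes at most $2n\ell$ days apart by an edge, weighted by the optimum from Lemma 4.2. Join nodes within $2n\ell$ days of the end to a sink in the same way, with the final profile free.

Every path from the flat profile on day 1 to the sink gives a price sequence of the same value. By Lemma 2.3, every price sequence splits into segments corresponding to such edges. A longest path is therefore optimal. ∎

*Completing the proof of Theorem 4.1.* For $N=1$, apply Lemma 4.3 with gain $-\infty$ for offers that exceed the day's budget.

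In general, consider the linear program that gives each customer a distribution over price sequences and meets each daily budget in expectation. Its value is at least $\mathsf{OPT}$. By duality, this value equals

$$\min_{\lambda_1,\dots,\lambda_T\ge0}\Big\{\sum_t\lambda_tB_t+\sum_i\max_{(p_{it})_t}\sum_t\big(p_{it}-\lambda_t(1-p_{it})\big)\,q_{it}(r_{it},p_{it})\Big\}. \tag{6}$$

The inner maxima are single-customer problems, and they provide a separation oracle for the dual. The ellipsoid method therefore finds an optimal basic primal solution with polynomially many oracle calls [Grötschel et al., 1988].

There are $N+T$ constraints, so at most $T$ customers receive more than one sequence. Give these customers price 1 throughout. All budgets remain satisfied, and at most $T^2$ revenue is lost. With Lemma 4.3, this proves (a).

For (b) and (c), recall from Section 2.2 that each inner maximum is attained without unprofitable prices. On the remaining prices, gains are nonnegative and reference-monotone.

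*Part (b).* We use the shifting technique of Baker [1994]. Let $n=\lceil1/\varepsilon\rceil$ and split time into rows of $\ell_i$ days. Allow only sequences that have price 1 on every row in some residue class modulo $n$. Such a row resets the profile, so Lemma 4.2 optimizes exactly over the allowed sequences.

Take an unrestricted optimizer with no unprofitable prices, and set price 1 on its least valuable residue class. This loses at most a $1/n$ fraction of its gain on that class, and lowers no other day's gain. So the restriction preserves a $1-\varepsilon$ fraction of every inner maximum, and hence of (6). Solve and round the restricted program as before.

*Part (c).* A day with $p_t\le r_t$ produces a flat profile. As in Lemma 4.3, it suffices to optimize segments that start from a flat profile and end at the first such day, or at the horizon. In the first case, enumerate the last day's price and a lower bound on its reference that is at least that price. This bound constrains the preceding $\ell_i$ prices.

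On each other day $t$, choose a price $p_t$ that is not unprofitable and a value $\tilde r_t\in\mathcal P$, subject to

$$\tilde r_t\le p_s\qquad\text{for } t-\ell_i\le s\le t.$$

Prices before the segment equal its initial flat value. Evaluate gains at $\tilde r_t$, and at the enumerated bound on the last day.

Every true segment is feasible, with its own value. Conversely, by monotonicity, every feasible point gives prices of at least that value, ending in the required flat profile if there is one.

The feasible set is a lattice defined by bounds and pairwise inequalities. The objective is supermodular on it, by (4), reference-monotonicity, and the fact that $p-\lambda_t(1-p)$ is nonnegative and increasing. Encode each variable by its threshold indicators. The problem becomes submodular minimization over a ring family, which takes polynomial time [Grötschel et al., 1988]. ∎

### 4.3 Tightness

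**Theorem 4.4 (proven in Appendix B).** *Computing $\mathsf{OPT}$ is strongly NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(\sqrt K)}\cdot\mathrm{poly}$. Both statements hold for one customer, nonincreasing budgets, and time-invariant demand that increases with the reference and decreases with the price.*

*With many customers and day-dependent demand, the same lower bounds apply to finding a plan with revenue at least $\mathsf{OPT}-T^2$.*

## 5 Conclusion

Changing budgets need not force a retailer to be myopic. For known, time-invariant, reference-monotone demand, carry-over lets BMM's cycles and a single shadow price approach the clairvoyant daily-budget optimum at the best possible worst-case rate.

The constants in Theorem 3.1 are large, so the theorem identifies this rate and does not size a reserve for practice. We also leave open how to incorporate demand learning, and the random engagement features used in BMM's deployed model.

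## A Proof of Theorem 3.6

**Population.** In this appendix let $\delta=\ell/(128Q)$ and $f=\ell/8$. Note that $W\delta\le\frac12$. A customer with *threshold* $\theta$ buys surely at price $\frac12$, and has $q(1,1)=(1-\theta)/2$. There are two kinds of customer.

- For $k=1,\dots,W$, one *flexible* customer has $\theta=k\delta$ and $q(\frac12,1)=q(1,1)$.
- For $k=1,\dots,W-1$, one *sticky* customer has $\theta=(k+\frac12)\delta$ and $q(\frac12,1)=q(1,1)-\frac14$.

Thus $N=2W-1$. Replicating every customer scales all bounds below, and gives arbitrarily large $N$.

A coupon has gain $(1-\lambda)/2$. So a customer's best cycle is a daily coupon when $\lambda<\theta$, and no coupon when $\lambda\ge\theta$. Thresholds are $\delta/2$ apart, and hence $\eta(\ell/Q)\le257/(2W-1)\le2^8/W$.

**Budgets.** Divide time into $n$ periods of $64Q$ days. Each period has a *level* in $\{1,\dots,W\}$, and the first level is uniform. Between periods the level moves up or down with equal probability, staying put if it would leave the range. Every period's level is therefore uniform.

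Let $\lambda_t$ be $\delta$ times the current level. Let $B_t$ be half the number of customers with $\theta>\lambda_t$, which is the cost of sending each of them a coupon. We may reveal the current level to the policy.

**Accounting.** Every plan earns

$$\sum_t\big(\Psi(\lambda_t)+\lambda_tc_t\big)-U,\qquad\text{where } U=\sum_{i,t}\big(\psi_i(\lambda_t)-g_i^{\lambda_t}(r_{it},p_{it})\big). \tag{7}$$

The shortfall $U$ has two sources. A *wrong action*, meaning a coupon when $\theta<\lambda_t$ or no coupon when $\theta>\lambda_t$, adds $|\theta-\lambda_t|/2$. A sticky customer who is offered price 1 at reference $\frac12$ adds $\frac14$.

For a sticky customer, set $z_1=0$. Set $z_{t+1}=\ell$ after a coupon, and $z_{t+1}=(z_t-1)^+$ otherwise. The loss of $\frac14$ occurs exactly when $z$ decreases.

Define this customer's daily *cost* as the wrong-action term plus $|z_{t+1}-z_t|/8$. Their total cost exceeds their contribution to $U$ by $z_{T+1}/8\in[0,f]$. Each of their wrong actions costs at least $\delta/4$, and $64Q\cdot\delta/4=f$.

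Let $Y$ be the number of level changes. Each level change crosses exactly one sticky threshold.

**The planner.** Call a period a *dip* if it has level $k$ and both neighboring periods have level $k+1$. Each interior period is a dip with probability $(W-1)/(4W)\ge\frac18$.

The planner sends coupons exactly to the customers with $\theta>\lambda_t$, with one exception. During a dip at level $k$, the coupons of the sticky customer at $(k+\frac12)\delta$ go to the flexible customer at $k\delta$ instead. The planner thus spends exactly $B_t$ every day, and flexible customers contribute nothing to $U$.

A sticky customer costs at most $f$ at the start, and at most $f$ per change of action. Each dip removes two changes of action and adds wrong actions of total cost $f$. Different dips involve different level changes. So the planner's shortfall $U^*$ satisfies

$$\mathbb E[U^*]\le f\Big(\mathbb E[Y]-\frac{n-2}8+W\Big). \tag{8}$$

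**The online policy.** Fix a sticky customer and a period. The *target* value of $z$ is $\ell$ if $\theta>\lambda_t$, and 0 otherwise. Let $d\in[0,\ell]$ be the distance of $z$ from its target at the start of the period. We claim that the period costs at least $d/8$.

If $z$ reaches its target, the movement of $z$ alone costs this much. If the target is $\ell$ and is never reached, then every action is wrong. If the target is 0 and is never reached, then every day has either a wrong action or a decrease of $z$, and a decrease costs $\frac18\ge\delta/4$. In the last two cases the period costs at least $f\ge d/8$, which proves the claim.

Now condition on the history up to the end of a period. The next step crosses a given sticky threshold with probability 0 or $\frac12$. In the latter case the two targets are equally likely, so $\mathbb E[d/8]=f/2$ whatever the value of $z$. Summing over customers and periods,

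$$\mathbb E[U]\ge f\,(\mathbb E[Y]-W). \tag{9}$$

It remains to bound the benefit of the reserve. Since $B_t-c_t\ge S_{t+1}-S_t$ and $S_1=0$,

$$\sum_t\lambda_t(B_t-c_t)\ge-\sum_{t<T}S_{t+1}(\lambda_{t+1}-\lambda_t).$$

The reserve $S_{t+1}\in[0,QN]$ is determined before the next level is drawn. The conditional drift of $\lambda$ is positive only at the end of a period at level 1, where it equals $\delta/2$. Hence

$$\mathbb E\Big[\sum_t\lambda_t(B_t-c_t)\Big]\ge-n\cdot\frac1W\cdot QN\cdot\frac\delta2\ge-\frac{n\ell}{128}. \tag{10}$$

**Conclusion.** By (7)–(10),

$$\mathbb E[\mathsf{OPT}-\mathsf{Rev}]\ge\frac{(n-2)\ell}{64}-\frac{\ell W}4-\frac{n\ell}{128}=\frac{\ell T}{2^{13}Q}-\frac{\ell}{32}-\frac{\ell W}4 .$$

Since $N<2W$, this exceeds $2^{-15}\ell NT/(QW)$ for large $T$. Some budget sequence attains at least this expectation. ∎

## B Proof of Theorem 4.4

We reduce from 3-coloring a graph on $n\ge2$ vertices. This problem is NP-hard, and has no $2^{o(n)}$-time algorithm under ETH [Impagliazzo et al., 2001].

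**A grid problem.** The first step follows the grid-tiling idea of Marx [2007]. Give each cell $(a,b)$ of an $n\times n$ grid a *label* in $\{0,\dots,8\}$, encoding a color for vertex $a$ and a color for vertex $b$. The two colors must be equal if $a=b$, and different if $ab$ is an edge.

Neighboring cells $(a,b)$ and $(a,b+1)$ *conflict* if their first colors differ. Neighboring cells $(a,b)$ and $(a+1,b)$ conflict if their second colors differ. A labeling without conflicts exists exactly when the graph is 3-colorable.

**Prices.** Let $H=2n^2+2n+1$, $T=2H$ and $\ell=2n+1$. Prices are grouped into *bands* $1,\dots,H+1$. Cell $(a,b)$ is assigned band $an+b(n+1)$. These bands are distinct, because the band determines $b$ modulo $n$. They lie in $[2n+1,\,H-n-1]$, and the bands of neighboring cells differ by $n$ or $n+1$.

The band $k$ of a cell has one price $(k,x)$ for each label $x$ allowed in that cell. Every other band has the single price $(k,0)$. Order the prices lexicographically and space them equally over $[\frac12,1]$. Then $K=O(n^2)$.

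**Demand.** For $r=(k',x)$ and $p=(k,y)$, let $e=1$ if $k'$ and $k$ belong to neighboring cells and the labels $x,y$ conflict. Let $e=0$ otherwise. Define

$$\varphi(r,p)=25k'-2y+\begin{cases}3x-e,&k'=k-n,\\ x-e,&k'=k-n-1,\\ 0,&\text{otherwise.}\end{cases}$$

The last term lies in $[-1,24]$ and is nondecreasing in $x$. So $\varphi$ is nondecreasing in $r$. It is decreasing in $y$, and it lies in $[0,F]$ with $F=25(H+2)$.

Put $Z=TF+1$, and define demand through the revenue

$$p\,q(r,p)=\frac{Z(H+2-k)+\varphi(r,p)}{2Z(H+2)}\le\frac12 .$$

Then $q\in[0,1]$, and $q$ increases with $r$ and decreases with $p$.

**Budgets.** Spend equals revenue times $(1-p)/p$. So an offer in a lower band spends strictly more than any offer in a higher band, whatever the references. On days $2k-1$ and $2k$, let the budget be the largest possible spend of a band-$k$ offer.

These budgets are nonincreasing, and on those two days they permit exactly the bands $k$ and above. Using a band above $k$ loses at least $Z>TF$ in the numerator of the revenue. Hence every optimal plan uses band $k$ on both days. Let $x_k$ and $y_k$ be the labels it uses on the first and second day.

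**Correctness.** On days $t\le\ell$, the reference lies in band 1 or band $H+1$, neither of which belongs to a cell. Every later day is of one of two kinds:

- day $2(k+n)$ uses band $k+n$ and has reference $(k,\min\{x_k,y_k\})$;
- day $2(k+n)+1$ uses band $k+n+1$ and has reference $(k,y_k)$.

Both days exist for the band $k$ of every cell. Therefore, for a constant $\Phi$ that does not depend on the labels,

$$\sum_t\varphi(r_t,p_t)=\Phi+\sum_k\big(3\min\{x_k,y_k\}-2x_k-y_k\big)-\sum_te_t ,$$

where $e_t$ is the value of $e$ on day $t$.

Each term of the sum over $k$ is zero if $x_k=y_k$, and negative otherwise. When $x_k=y_k$ for all $k$, the last sum counts the conflicts of that labeling. So the optimum equals $\Phi$ if the graph is 3-colorable, and is at most $\Phi-1$ otherwise.

All numerators and denominators are polynomial in $n$, and $\sqrt K=O(n)$. This proves the claims for one customer.

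For the last claim, set demand to zero on bands below $k$ on days $2k-1$ and $2k$. This preserves reference-monotonicity and the optimal plans. Take $N>2Z(H+2)T^2$ copies of the customer, and set $B_t=N$. A customer who is served suboptimally loses at least $1/(2Z(H+2))$. So any plan within $T^2$ of $\mathsf{OPT}$ serves some customer optimally, which decides 3-colorability. ∎
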